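# A SHORT PROOF OF THE MAXIMUM PRINCIPLE IN BANACH SPACES UNDER A QUASI-SOLIDITY CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krastanov, Ribarska, and Tsachev proved a Pontryagin maximum principle for ordinary differential equations in an arbitrary Banach space with a closed convex target. Their theorem assumes smoothness and uniform bounds on the data, and quasi-solidity of the difference between the set of endpoint variations and the target. We give a short self-contained proof. The system is linearized once, along the optimal process. The linearized endpoint map is almost affine under the mixing of two controls, and the linearization error has a small Lipschitz constant near the optimal control. An iteration that halves an error bound at each step then puts the origin on the boundary of a single convex set, and a supporting functional gives the adjoint function. No variational principle, nonsmooth calculus, nonseparation theorem, or limit of approximate multipliers is used. A Lipschitz assumption on the derivatives made in the original theorem is not needed.

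**Key words.** maximum principle, Banach state space, terminal constraints, quasi-solid sets, Lyusternik–Graves iteration

**AMS subject classifications.** 49K27, 49K15

## 1. Introduction.

In an infinite-dimensional state space, an optimal process subject to a terminal constraint may violate the maximum principle. This has been known since the work of Yu. V. Egorov [4]. The usual remedy is a finite-codimensionality condition on the target or on the endpoint variations (cf. Fattorini [6] and Li and Yong [14]). The theorem in [14, Chap. 4] also requires a strictly convex dual space. In 2011 Krastanov, Ribarska, and Tsachev [12, Theorem 2.5] removed this requirement and weakened finite codimensionality to quasi-solidity. Their theorem is the subject of this paper.

The proof in [12] applies Ekeland's principle to a penalized problem. At each approximate minimizer it expands the trajectories generated by mixtures of arbitrarily many controls, and it separates the resulting variations from an epigraph. It then takes a weak\* limit of the approximate multipliers and shows that the limit can be taken nonzero. Related proofs by Kipka and Ledyaev [10] and by Liu, Lü, Zhang, and Zhang [15, Theorem 2.1] also use Ekeland's principle and limits of multipliers, and they assume reflexivity.

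A geometric alternative was developed by Krastanov, Ribarska, and Tsachev [13], by Krastanov and Ribarska [11], and by Bivas, Krastanov, and Ribarska [1], [2]. We follow the account in the last two papers. One shows that the diffuse variations form a uniform tangent set to the reachable set, and that uniform tangency survives the passage to convex hulls. One then applies a nonseparation theorem for closed sets, whose main construction is carried out in [1] by transfinite induction. This is the earlier work closest to ours. We share its plan: if the closed convex hull of the variations, less the target, contains a ball about the origin, then the process can be improved.

Our simplification is to work with variations of finite size and with one fixed linearization. We write the endpoint map as $L+R$, where $L$ is the endpoint map of the system linearized in the state along the optimal process. Since $L$ depends on the control function through a single integral, two controls can be mixed in any prescribed proportion, with an arbitrarily small error in $L$ (Lemma 3.2). The remainder $R$ has a small Lipschitz constant however the controls are mixed (Lemma 3.1). We may therefore prescribe the step sizes to be a geometric progression, and an ordinary induction produces the better process (Lemma 3.3). We never linearize along a neighboring trajectory, mix more than two controls, or use tangent sets. Quasi-solidity enters only in the one application of the Hahn–Banach theorem.

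The ingredients are classical. The comparison with an approximating system whose reachable set is convex goes back, in finite dimensions, to Halkin [9]. Lemma 3.2 is the approximate Lyapunov convexity argument (cf. Uhl [16]), an elementary case of the lemmas on diffuse variations in [14] and [10]. The metric on controls is Ekeland's [5]. The iteration is that of Lyusternik and Graves [8]; for open mapping theorems on metric spaces and their use in optimization, see [3] and [7]. The two-case use of quasi-solidity comes from [12] (cf. also [2, Proposition 3.14]). Our contribution is the way these are combined. No result of the cited works is assumed in the proof.

Section 2 states the theorem and section 3 proves it. Section 4 contains two examples that explain details of the statement.

## 2. The problem and the main result.

Let $X$ and $Z$ be real Banach spaces and let $T>0$. The problem is

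$$
J(u,v):=\int_0^T f^0(t,x(t),u(t),v)\,dt\to\min \tag{2.1}
$$

subject to

$$
\dot x(t)=f(t,x(t),u(t),v)\ \text{ a.e.},\qquad x(0)=\varphi(v),\qquad x(T)\in S,\qquad (u,v)\in\mathcal U\times\mathcal V. \tag{2.2}
$$

Here $\mathcal U$ is the set of strongly measurable functions $[0,T]\to U$, and trajectories are indefinite Bochner integrals. We assume the following.

**(H1)** $U$ is a separable metric space, $S\subset X$ is closed and convex, and $\mathcal V\subset Z$ is closed, convex, and bounded.

**(H2)** The maps $f:[0,T]\times X\times U\times Z\to X$ and $f^0:[0,T]\times X\times U\times Z\to\mathbb R$ are strongly measurable in $t$ and Fréchet differentiable in $x$ and in $v$. For each $t$, they and their partial derivatives $f_x,f_v,f^0_x,f^0_v$ are continuous in $(x,u,v)$. The map $\varphi:Z\to X$ is of class $C^1$. The four partial derivatives, as well as $\varphi'(v)$, $f(t,0,u,v)$, and $f^0(t,0,u,v)$, are bounded for $(t,x,u,v)\in[0,T]\times X\times U\times\mathcal V$.

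Each $w=(u,v)\in W:=\mathcal U\times\mathcal V$ then determines a unique solution $x_w$ of the initial value problem in (2.2). Fix an optimal triple $(\bar x,\bar u,\bar v)$ and put $\bar w=(\bar u,\bar v)$. We abbreviate the argument $(t,\bar x(t),\bar u(t),\bar v)$ to $[t]$. For $w\in W$ let $\zeta_w$ solve

$$
\dot\zeta=f_x[t]\zeta+f_v[t](v-\bar v)+f(t,\bar x(t),u(t),\bar v)-f[t],\qquad \zeta(0)=\varphi'(\bar v)(v-\bar v),
$$

and put

$$
\mathcal P:=\operatorname{co}\{\zeta_w(T):w\in W\}.
$$

By linearity, this is the set $\mathcal P$ of [12].

**Definition 2.1** ([12]). A subset of $X$ is *quasi-solid* if its closed convex hull has an interior point relative to its closed affine hull.

**(H3)** $\mathcal P-S$ is quasi-solid.

The Hamiltonian is $H(t,x,u,v,\psi_0,\psi):=\langle\psi,f(t,x,u,v)\rangle+\psi_0f^0(t,x,u,v)$.

**Theorem 2.2** (cf. [12, Theorem 2.5]). *Let $(\bar x,\bar u,\bar v)$ be optimal for (2.1)–(2.2), and assume (H1)–(H3). Then there are $\psi_0\le0$ and a Lipschitz function $\psi:[0,T]\to X^*$, with $(\psi_0,\psi(T))\ne0$, such that*

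$$
\psi(t)=\psi(T)+\int_t^T\big(f_x[s]^*\psi(s)+\psi_0f_x^0[s]\big)\,ds\quad\text{for all }t\in[0,T], \tag{2.3}
$$

$$
H(t,\bar x(t),\bar u(t),\bar v,\psi_0,\psi(t))=\max_{a\in U}H(t,\bar x(t),a,\bar v,\psi_0,\psi(t))\quad\text{for a.e. }t, \tag{2.4}
$$

$$
\langle\psi(T),x_1-\bar x(T)\rangle\ge0\quad\text{for all }x_1\in S, \tag{2.5}
$$

$$
\Big\langle\varphi'(\bar v)^*\psi(0)+\int_0^T\big(f_v[t]^*\psi(t)+\psi_0f^0_v[t]\big)\,dt,\ v-\bar v\Big\rangle\le0\quad\text{for all }v\in\mathcal V. \tag{2.6}
$$

**Remark 2.3.** Equation (2.3) is the adjoint equation in integral form, and the integrand in (2.6) is $H_v$. Both integrals are weak\* integrals, because (H2) provides measurability of the derivatives only after they are applied to a fixed vector. If the derivatives along the optimal triple are strongly measurable in the operator norm, then these are Bochner integrals and (2.3) can be differentiated in norm almost everywhere.

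**Remark 2.4.** In (H2) we list all the bounds on which the proof in [12] rests (see Lemma 3.2, Step 3, and Lemma 3.4 there). The bound on $f$ itself cannot be omitted, by Example 4.2. We have dropped the assumption of [12] that $f_x$ and $f^0_x$ are Lipschitz in $v$.

Inequality (2.5) has the sign derived in Step 8 of the proof in [12]. The opposite sign in the statement of Theorem 2.5 there is a misprint, as Example 4.1 shows.

## 3. Proof of the main result.

We proceed in five steps. Products of Banach spaces carry the sum norm.

**Step 1. The endpoint map and its linearization.** Identify controls that agree almost everywhere, and equip $W$ with the metric

$$
d(w,\tilde w):=\operatorname{meas}\{t:u(t)\ne\tilde u(t)\}+\|v-\tilde v\|.
$$

This metric is complete. Indeed, if $\sum d(w_n,w_{n+1})<\infty$, then $v_n$ converges in $\mathcal V$, and by the Borel–Cantelli lemma $u_n(t)$ is eventually constant for a.e. $t$. These limits define the limit of $w_n$.

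We treat the running cost and the parameter as state variables. For $y=(x^0,x,v)\in Y:=\mathbb R\times X\times Z$ put

$$
g(t,y,u):=\big(f^0(t,x,u,v),f(t,x,u,v),0\big),\qquad \iota(v):=(0,\varphi(v),v),\qquad \pi y:=(x^0,x).
$$

Let $y_w$ solve $\dot y=g(t,y,u(t))$, $y(0)=\iota(v)$, and write $\bar y:=y_{\bar w}$. By Gronwall's inequality, all $y_w$ take values in one bounded convex set $\Omega\subset\mathbb R\times X\times\mathcal V$. Let $N$ bound $g$ and $g_y$ on $[0,T]\times\Omega\times U$, and $\iota'$ on $\mathcal V$. Then

$$
\|y_w(t)-y_{\tilde w}(t)\|\le 2N\,d(w,\tilde w)+N\int_0^t\|y_w(s)-y_{\tilde w}(s)\|\,ds,
$$

and so

$$
\|y_w-y_{\tilde w}\|_\infty\le c\,d(w,\tilde w),\qquad c:=2Ne^{NT}. \tag{3.1}
$$

Put $A(t):=g_y(t,\bar y(t),\bar u(t))$ and $\Delta(t,a):=g(t,\bar y(t),a)-g(t,\bar y(t),\bar u(t))$. For each $y\in Y$ the function $A(\cdot)y$ is strongly measurable, being a limit of difference quotients. Let $z_w$ solve

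$$
\dot z=A(t)z+\Delta(t,u(t)),\qquad z(0)=\iota'(\bar v)(v-\bar v).
$$

The $X$-component of $z_w$ is $\zeta_w$. Define three maps $W\to\mathbb R\times X$, all vanishing at $\bar w$:

$$
F(w):=\pi\big(y_w(T)-\bar y(T)\big)=\big(J(w)-J(\bar w),\,x_w(T)-\bar x(T)\big),\qquad L(w):=\pi z_w(T),\qquad R:=F-L.
$$

We recall the variation of constants formula. Successive approximations give a Lipschitz function $\Phi:[0,T]\to\mathcal L(Y,\mathbb R\times X)$ with

$$
\Phi(t)y=\pi y+\int_t^T\Phi(s)A(s)y\,ds\qquad(y\in Y). \tag{3.2}
$$

If $y(\cdot)$ is an indefinite Bochner integral, then inserting (3.2) into $\int_0^T\Phi(t)\dot y(t)\,dt$ and changing the order of integration gives

$$
\pi y(T)=\Phi(0)y(0)+\int_0^T\Phi(t)\big(\dot y(t)-A(t)y(t)\big)\,dt.
$$

Applying this to $z_w$ and to $y_w-\bar y-z_w$, we get

$$
L(w)=\Phi(0)\iota'(\bar v)(v-\bar v)+\int_0^T\Phi(t)\Delta(t,u(t))\,dt, \tag{3.3}
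$$

$$
R(w)=\Phi(0)\big(\iota(v)-\iota(\bar v)-\iota'(\bar v)(v-\bar v)\big)+\int_0^T\Phi(t)\,r(t,y_w(t),u(t))\,dt, \tag{3.4}
$$

where

$$
r(t,y,a):=g(t,y,a)-g(t,\bar y(t),a)-A(t)(y-\bar y(t)).
$$

By (3.3), $L$ is bounded on $W$.

**Step 2. One property of $R$ and one of $L$.**

**Lemma 3.1.** *For every $\kappa>0$, the map $R$ is $\kappa$-Lipschitz on some ball about $\bar w$.*

*Proof.* Suppose not. Then there are $w_n,\tilde w_n\to\bar w$ with

$$
\|R(w_n)-R(\tilde w_n)\|>\kappa d_n,\qquad d_n:=d(w_n,\tilde w_n)>0.
$$

Passing to a subsequence, we may assume that $\sum d(w_n,\bar w)<\infty$. Then for a.e. $t$ we have $u_n(t)=\bar u(t)$ for all large $n$.

Since $\iota'$ is continuous, the first term of (3.4) contributes $o(d_n)$ to $R(w_n)-R(\tilde w_n)$. For the second term, let $y_n,\tilde y_n$ be the two trajectories, and split the difference of the values of $r$ into

$$
\alpha_n(t):=r(t,y_n,u_n)-r(t,\tilde y_n,u_n),\qquad \beta_n(t):=r(t,\tilde y_n,u_n)-r(t,\tilde y_n,\tilde u_n).
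$$

The mean value inequality and (3.1) give

$$
\frac{\|\alpha_n(t)\|}{d_n}\le c\sup_{y\in[y_n(t),\tilde y_n(t)]}\|g_y(t,y,u_n(t))-A(t)\|.
$$

The right-hand side is at most $2Nc$, and it tends to zero for a.e. $t$ by continuity of $g_y(t,\cdot,\bar u(t))$. Dominated convergence, applied to the left-hand side, yields $\int_0^T\|\alpha_n\|\,dt=o(d_n)$.

The function $\beta_n$ vanishes outside a set of measure at most $d_n$. Also $\|r(t,y,a)\|\le2N\|y-\bar y(t)\|$ for $y\in\Omega$. Hence

$$
\int_0^T\|\beta_n\|\,dt\le4Nc\,d(\tilde w_n,\bar w)\,d_n=o(d_n).
$$

As $\Phi$ is bounded, $\|R(w_n)-R(\tilde w_n)\|=o(d_n)$, a contradiction. $\square$

Put $D:=T+\operatorname{diam}\mathcal V$.

**Lemma 3.2.** *For all $w,\hat w\in W$, $\rho\in[0,1]$, and $\eta>0$ there is $\tilde w\in W$ with*

$$
d(\tilde w,w)\le D\rho,\qquad \|L(\tilde w)-(1-\rho)L(w)-\rho L(\hat w)\|\le\eta.
$$

*Proof.* Let $h(t):=\Phi(t)\big(\Delta(t,\hat u(t))-\Delta(t,u(t))\big)$. Choose a function $h_0$, constant on each interval of a finite partition of $[0,T]$, with $\|h-h_0\|_{L^1}\le\eta$. Let $E$ consist of the initial fraction $\rho$ of each of these intervals. Then $\operatorname{meas}E=\rho T$ and $\int_0^T(\mathbf 1_E-\rho)h_0\,dt=0$.

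Take $\tilde u=\hat u$ on $E$, $\tilde u=u$ elsewhere, and $\tilde v=(1-\rho)v+\rho\hat v$. Then $d(\tilde w,w)\le D\rho$. By (3.3),

$$
L(\tilde w)-(1-\rho)L(w)-\rho L(\hat w)=\int_0^T(\mathbf 1_E-\rho)h\,dt=\int_0^T(\mathbf 1_E-\rho)(h-h_0)\,dt,
$$

and the last integral has norm at most $\eta$. $\square$

**Step 3. Using optimality.** Define

$$
Q:=(-\infty,0]\times(S-\bar x(T)),\qquad K:=\overline{L(W)-Q}\subset\mathbb R\times X.
$$

The set $Q$ is closed and convex, and it contains $0$. By Lemma 3.2 the closure of $L(W)$ is convex. Thus $K$ is convex and $0\in K$.

**Lemma 3.3.** *The origin is not an interior point of $K$.*

*Proof.* Suppose that $K$ contains the closed ball of radius $2\delta>0$ about $0$. By Lemma 3.1, choose $\rho_0\in(0,1/3]$ so that $R$ is $\delta/(4D)$-Lipschitz on the closed ball of radius $2D\rho_0$ about $\bar w$. Put $\rho_n:=2^{-n}\rho_0$ and $b:=(\delta\rho_0,0)\in\mathbb R\times X$.

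We construct $w_n\in W$ and $q_n\in Q$ such that

$$
d(w_n,\bar w)\le2D(\rho_0-\rho_n),\qquad \|e_n\|\le\delta\rho_n,\qquad\text{where } e_n:=F(w_n)+b-q_n. \tag{3.5}
$$

Start with $w_0=\bar w$ and $q_0=0$. Given $w_n$ and $q_n$, the vector

$$
k_n:=L(w_n)-q_n=e_n-b-R(w_n)
$$

has norm at most $3\delta\rho_0\le\delta$. Hence $k_n-e_n/\rho_n\in K$, and there are $\hat w\in W$ and $\hat q\in Q$ with

$$
\|L(\hat w)-\hat q-(k_n-e_n/\rho_n)\|\le\delta/8.
$$

Let $w_{n+1}$ be given by Lemma 3.2 for $w_n$, $\hat w$, $\rho=\rho_n$, and $\eta=\delta\rho_n/8$. Put $q_{n+1}:=(1-\rho_n)q_n+\rho_n\hat q\in Q$. Then $d(w_{n+1},w_n)\le D\rho_n$, which gives the first inequality in (3.5) for $n+1$.

The vector $k_{n+1}$ lies within $\delta\rho_n/8$ of $(1-\rho_n)k_n+\rho_n(L(\hat w)-\hat q)$, which in turn lies within $\delta\rho_n/8$ of $k_n-e_n$. Therefore

$$
\|e_{n+1}\|\le\|k_{n+1}-k_n+e_n\|+\|R(w_{n+1})-R(w_n)\|\le\frac{\delta\rho_n}4+\frac{\delta\rho_n}4=\delta\rho_{n+1}.
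$$

This completes the induction.

Since $\sum d(w_n,w_{n+1})<\infty$, the sequence $w_n$ converges to some $w\in W$. By (3.1) and (3.5), $q_n\to F(w)+b$, so $F(w)+b\in Q$. This means that $x_w(T)\in S$ and $J(w)\le J(\bar w)-\delta\rho_0$, contrary to optimality. $\square$

**Step 4. A supporting functional.** Let $C$ be the closure of $\{\zeta_w(T):w\in W\}-S+\bar x(T)$. This is the closure of the projection of $K$ to $X$, so it is convex and contains $0$. Consequently

$$
C=\overline{\operatorname{co}}\,(\mathcal P-S)+\bar x(T),
$$

and by (H3) the set $C$ has nonempty interior in its closed linear span. Let $m$ be an upper bound for the first component of $L$. Since the first factor of $Q$ is $(-\infty,0]$, we have

$$
[m,\infty)\times C\subset K\subset\mathbb R\times C.
$$

If the closed span of $C$ is not $X$, then $K$ lies in a proper closed subspace of $\mathbb R\times X$. Otherwise $K$ has nonempty interior, and this interior misses $0$ by Lemma 3.3. In either case the Hahn–Banach theorem gives a nonzero $p=(\psi_0,\xi)\in\mathbb R\times X^*$ that is nonpositive on $K$. Both $L(W)$ and $-Q$ lie in $K$, so

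$$
\langle p,L(w)\rangle\le0\le\langle p,q\rangle\qquad\text{for all }w\in W,\ q\in Q. \tag{3.6}
$$

**Step 5. The necessary conditions.** Apply $p$ to (3.2). Since $g$ does not depend on $x^0$, we obtain $\Phi(t)^*p=(\psi_0,\psi(t),\chi(t))$, where $\psi$ is Lipschitz, $\psi(T)=\xi$, equation (2.3) holds, and

$$
\chi(t)=\int_t^T\big(f_v[s]^*\psi(s)+\psi_0f_v^0[s]\big)\,ds.
$$

In particular $(\psi_0,\psi(T))=p\ne0$. The second inequality in (3.6) gives $\psi_0\le0$ and (2.5).

Write $\mathcal H(t,a):=H(t,\bar x(t),a,\bar v,\psi_0,\psi(t))$. By (3.3), the first inequality in (3.6) reads

$$
\langle\varphi'(\bar v)^*\psi(0)+\chi(0),\,v-\bar v\rangle+\int_0^T\big(\mathcal H(t,u(t))-\mathcal H(t,\bar u(t))\big)\,dt\le0 .
$$

Taking $u=\bar u$ gives (2.6).

Finally, take $v=\bar v$ and fix $a\in U$. Let $u=a$ on the measurable set $\{t:\mathcal H(t,a)>\mathcal H(t,\bar u(t))\}$, and $u=\bar u$ elsewhere. The inequality forces this set to be null. Letting $a$ run through a countable dense subset of $U$ and using the continuity of $\mathcal H(t,\cdot)$, we obtain (2.4). Theorem 2.2 is proved. $\square$

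## 4. Two examples: The transversality sign and the bound on the dynamics.

These examples support Remark 2.4 and play no part in the proof. In both, $T=1$, $\mathcal V=\{0\}$, and $\varphi=0$. The data do not depend on $x$, so (2.3) makes $\psi$ constant.

**Example 4.1.** Let $X=\mathbb R$, $U=[-1,1]$, $S=[0,\infty)$, and $f=f^0=u$. Hypotheses (H1)–(H3) hold, and $\bar u=0$ is optimal because $J=x(1)$. Condition (2.4) forces $\psi=-\psi_0$, so every nontrivial multiplier with $\psi_0\le0$ has $\psi>0$. Thus (2.5) holds and the reverse inequality fails.

**Example 4.2.** Let $X=\ell^2$, $U=\mathbb R$, $S=\{0\}$, and

$$
f=u\,\gamma(t),\qquad \gamma(t):=\big((t/2)^n\big)_{n\ge0},\qquad f^0=|t-\tfrac12|\sin u.
$$

All of (H1) and (H2) holds except the bound on $f(t,0,u,v)$. A control has a trajectory exactly when it is integrable. The constraint $x(1)=0$ says that all moments of $u$ vanish. Hence $\bar u=0$ is the only feasible control, and it is optimal.

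For $\xi\in\ell^2$, the function $t\mapsto\langle\xi,\gamma(t)\rangle$ is analytic on $(-2,2)$, and it vanishes on $[0,1]$ only if $\xi=0$. So the subspace $\mathcal P=\{\int_0^1u\gamma\,dt:u\in L^1\}$ is dense in $X$, and (H3) holds.

However, differentiating the Hamiltonian at $u=0$ in (2.4) gives

$$
\langle\psi,\gamma(t)\rangle+\psi_0|t-\tfrac12|=0\quad\text{on }[0,1].
$$

Analyticity forces $\psi_0=0$, and then $\psi=0$. The theorem therefore fails without the bound on $f$.
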